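\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\epsilon}

\title{Tight bounds for non-convex averaging across a sparse cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study averaging on an $n$-vertex graph with rate-one Poisson edge clocks, in which $m$ edges join two connected parts. Narayanan showed that symmetric non-convex pairwise updates average such a graph in time $O(\tau\log n+1)$, where $\tau$ is the sum of the ordinary gossip times of the parts. With updates of the same form, and one real number per vertex, we obtain $O(\min\{\tau,\sqrt\tau\}\log n+1/m)$. If $\tau\ge1/n$ and $m(1+\sqrt\tau)\le n^{1-\Omega(1)}$, this is optimal in the worst case, even among algorithms that send unlimited messages along ticking edges. On any connected graph of diameter $D$, the same updates reach accuracy $\eps$ in time $O(D+\log(n/\eps))$. Our algorithms are designed for a known graph. They use a common clock, exact real arithmetic, and $O(1)$ control bits per vertex and edge that do not depend on the data.
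\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple connected graph on $n\ge2$ vertices, whose edges carry independent Poisson clocks of rate $1$. Vertex $i$ stores a real number $x_i(t)$. We write $X(t)$ for the vector of these numbers and $x_{av}$ for their initial mean. At a tick of the edge $ij$, its endpoints may make an \emph{update of gain $\beta$}:
\begin{equation}\label{update}
x_i\leftarrow x_i+\beta(x_j-x_i),\qquad x_j\leftarrow x_j-\beta(x_j-x_i).
\end{equation}
The update is convex if $0\le\beta\le1$. The \emph{vanilla} algorithm of \cite{Boyd} always uses $\beta=1/2$.

Narayanan \cite{Nar} proved that convex updates are slow when $G$ has a sparse cut, and that an occasional update of large gain on one cut edge removes the bottleneck. Several other ways of speeding up gossip are known. Can et al.\ \cite{Can} change the rates of the clocks. Momentum was used for synchronous diffusion in \cite{MGS}. With Poisson clocks, Even et al.\ \cite{Even} reach accuracy $\eps$ in time $O(\sqrt{R/\lambda}\,\log(1/\eps))$, where $\lambda$ is the spectral gap and $R\le1$ is the largest effective resistance of an edge. Their algorithm needs a common clock and a second real number at every vertex. It can be run on the two sides of a cut, but its steps are not of the form (\ref{update}).

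In synchronous networks, Chebyshev step sizes give acceleration without extra memory \cite{Young}. Gathering and distributing along a tree takes $O(D)$ rounds if non-symmetric matrices are allowed; see \cite{Ko,HJOV}. Trees for aggregation can also be built by gossip with general short messages \cite{DMP}. On the other hand, synchronous, smooth, time-invariant rules with one number per vertex need quadratic time on a path \cite{OT}.

We show that the updates (\ref{update}) alone attain both the square-root rate and the diameter rate, on every graph and at Poisson times. From this we obtain the worst-case optimal bound for a sparse cut. We are not aware of an earlier proof of either rate for these updates on general graphs.

\begin{defn}
Let $|\cdot|$ be the Euclidean norm. For $0<\eps\le1/e$, let $T_{av}(\eps)$ be the infimum of the times $t$ such that, for every $X(0)$,
\[
\p\big[\exists s\ge t:\ |X(s)-x_{av}\one|>\eps\,|X(0)-x_{av}\one|\big]\le1/e .
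\]
The averaging time of \cite{Nar} is $T_{av}=T_{av}(1/e)$.
\end{defn}

\begin{notation}
For a connected graph $F$, let $T_{van}(F)$ be the averaging time of the vanilla algorithm, and $\lambda(F)$ the smallest positive eigenvalue of the combinatorial Laplacian. When $V$ is split into parts of sizes $n_1,n_2$ inducing connected graphs $G_1,G_2$, let $m$ be the number of edges between them, and put
\[
\tau=T_{van}(G_1)+T_{van}(G_2),\qquad \psi(\tau)=\min\{\tau,\sqrt\tau\}.
\]
We write $D$ for the diameter of $G$, $J=\one\one^T/n$, and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute constants.
\end{notation}

\begin{defn}
An algorithm belongs to $\N$ if each vertex stores one real number, which changes only through updates (\ref{update}). The endpoints of the ticking edge choose the gain from the current time, private randomness, constants precomputed from $G$ and $\eps$, and $O(1)$ control bits per vertex and per edge. They may exchange and modify these bits at the tick. Neither the bits nor the gains may depend on $X$.
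\end{defn}

An algorithm in $\N$ therefore has $X(t)=W_tX(0)$ for a random matrix $W_t$ that fixes $\one$ and preserves sums. Call an algorithm \emph{local} if information passes between vertices only across an edge at one of its ticks. A local algorithm may be nonlinear, may know $G$, and may use unlimited memory and messages.

\begin{theorem}\label{lower}
\textup{(a)} Fix $\gamma\in(0,1)$ and let $n$ be large. Suppose $\tau_0\ge1/n$ and $m(1+\sqrt{\tau_0})\le n^{1-\gamma}$. There is a graph with $\Theta(n)$ vertices, $m$ cut edges and $\tau=O(\tau_0)$ on which every local algorithm has
\[
T_{av}=\Omega_\gamma\big(\psi(\tau_0)\log n+1/m\big).
\]
\textup{(b)} On every graph of maximum degree $\Delta$, every local algorithm has $T_{av}(\eps)\ge D/(e^3\Delta)$ for $\eps\le1/n$.
\end{theorem}

\begin{theorem}\label{cut}
For every $G$, every split into connected parts and every $0<\eps\le1/e$, the algorithm $\mathcal A^*\in\N$ described below has
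\[
T_{av}(\eps)=O\big(\psi(\tau)\log(n/\eps)+1/m\big).
\]
\end{theorem}

\begin{theorem}\label{all}
For every $G$ and $0<\eps\le1/e$, there are an algorithm in $\N$ and a time
\[
t=O\Big(\min\big\{\psi(T_{van}(G))\log(n/\eps),\ \ D+\log(n/\eps)\big\}\Big)
\]
such that $\|W_t-J\|\le\eps$ with probability at least $1-\eps$. Continuing with vanilla updates gives $T_{av}(\eps)\le t$.
\end{theorem}

The bound of \cite[Theorem 2]{Nar} is $O(\tau\log n)$. With rate-one clocks it must be read as $O(\tau\log n+1)$, since that algorithm waits for one fixed edge. Theorem~\ref{cut} improves the first term by a factor $\sqrt\tau$ when $\tau>1$, and the second by a factor $m$. By Theorem~\ref{lower}(a), no better bound in terms of $n,\tau,m$ holds in the stated range.

Theorem~\ref{all} applies however many sparse cuts there are. On a complete binary tree, for example, \cite{Nar} gives $O(n\log n)$ and \cite{Even} gives $O(\sqrt n)$, whereas Theorem~\ref{all} gives $O(\log n)$. On \emph{every} graph of bounded degree we have $D=\Omega(\log n)$, so for $\eps=1/n$ the theorem is optimal up to a constant factor by Theorem~\ref{lower}(b).

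These improvements use more coordination than \cite{Nar}, whose only control is a counter on one edge. Our gains can be as large as $(n/\eps)^{O(1)}$, and we do not consider rounding errors. On particular graphs with small $R$, the two-number algorithm of \cite{Even} can be faster than our bounds.

\subsection*{Algorithm $\mathcal A^*$}

Put $\eta=\eps n^{-100}/100$. A \emph{phase} runs the algorithm of Theorem~\ref{all} with accuracy $\eta$ separately on $G_1$ and $G_2$, with the cut edges idle. A \emph{window} lasts for time $1/m$. During it, every tick of a cut edge triggers an update of gain $n_1n_2/n$, and all other edges are idle.
\begin{enumerate}
\item Run a phase.
\item Repeat ten times: a window, then a phase.
\item From then on, run the vanilla algorithm on $G$.
\end{enumerate}
The alternation of internal averaging with a large gain on the cut comes from \cite{Nar}. The new work lies in Theorem~\ref{all}. One non-convex update between two ordinary averages copies a value, and this lets a bounded group of vertices act as a processor with memory.

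\section{Limitations of all local algorithms}

We first record that
\begin{equation}\label{van}
T_{van}(F)=\Theta(1/\lambda(F)),\qquad \E\|W_t-J\|^2\le |V(F)|\,e^{-\lambda(F)t/2}
\end{equation}
for the vanilla algorithm on a graph $F$ with at least two vertices. If $L$ is the Laplacian and $x_{av}=0$, then $\frac{d}{dt}\E|X|^2=-\frac12\E X^TLX$, and $|X|$ never increases. This gives both upper bounds. Conversely, start from a unit eigenvector for $\lambda(F)$. For $t>T_{van}(F)$ we have $e^{-\lambda(F)t/2}=|\E X(t)|\le\E|X(t)|\le2/e$, which gives the lower bound.

\begin{proof}[Proof of Theorem~\ref{lower}]
Say that $v$ is \emph{reached} from a set by time $t$ if some path from the set to $v$ has edges that tick in order before $t$. Run an algorithm on two inputs that differ only on that set, with the same clocks and randomness. An unreached vertex then holds the same value in both runs. In a graph of maximum degree $\Delta$, the expected number of such paths of length at least $r$ from a given vertex is at most
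\begin{equation}\label{paths}
\sum_{j\ge r}\frac{(\Delta t)^j}{j!}\le\min\big\{e^{\Delta t},\ e^{-3r+e^3\Delta t}\big\}.
\end{equation}
Since $3/4>2/e$, we get $T_{av}(\eps)\ge t$ whenever, with probability at least $3/4$, one of the two runs is inaccurate at time $t$.

For (b), take vertices $v,v'$ at distance $D$, and inputs equal to $\pm1$ at $v$ and $0$ elsewhere. At $t=D/(e^3\Delta)$, the vertex $v'$ has been reached with probability at most $e^{-2}<1/4$. If it has not, its error in one run is at least $1/n$, while $|X(0)-x_{av}\one|<1$.

For (a), join two copies of a graph $F$ on $n'=\Theta(n)$ vertices by any $m$ edges. Use the inputs equal to $0$ on $G_1$ and $\pm1$ on $G_2$. Their means are $\pm1/2$. If half of $G_1$ is unreached from $G_2$, the squared errors of the two runs add up to at least $n'/4$. Accuracy in both would make this sum at most $n'/e^2$. So it suffices to show that half of $G_1$ is unreached with probability at least $3/4$.

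This holds at $t=1/(4m)$, when no cut edge has ticked with probability $e^{-1/4}>3/4$. It remains to choose $F$ so that the expected number of vertices reached inside $G_1$, from the at most $m$ endpoints of the cut, is $o(n)$ at a time $t=\Omega_\gamma(\psi(\tau_0)\log n)$. We use the existence of cubic graphs of every even order at least $4$ with $\lambda$ bounded below by a positive constant \cite{HLW}.

If $\tau_0\le1$, let $d=\lceil1/\tau_0\rceil$. In such a graph of order $\Theta(n/d)$, replace each vertex by $d$ copies and each edge by $K_{d,d}$. The Laplacian eigenvalues are multiplied by $d$, and the additional ones equal $3d$. Hence $T_{van}(F)=O(\tau_0)$. At $t=\gamma\log n/(6d)$, the expected number reached is at most $me^{3dt}\le n^{1-\gamma/2}$.

If $\tau_0>1$, let $\ell=\lceil\sqrt{\tau_0}\rceil$. In such a graph of order $\Theta(n/\ell)$, replace each edge by a path of length $\ell$. For any function $f$, Cauchy--Schwarz along these paths gives a constant $b$ with $\sum(f(v)-b)^2\le C\ell f^TLf$, the sum being over the original vertices. Comparing every other vertex with an end of its path bounds the full sum by $C\ell^2f^TLf$. Hence $T_{van}(F)=O(\tau_0)$. A ball of radius $r=\lceil\frac\gamma2\ell\log_2n\rceil$ has $O(\ell n^{\gamma/2})$ vertices. At $t=r/e^3$, (\ref{paths}) bounds the expected number reached by $m(C\ell n^{\gamma/2}+1)=o(n)$.
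\end{proof}

\section{Using non-convex combinations}

\subsection{Crossing the cut}

\begin{proof}[Proof of Theorem~\ref{cut}, assuming Theorem~\ref{all}]
Steps 1 and 2 take time $O(\psi(\tau)\log(n/\eps)+1/m)$. Let $P$ be the projection that averages each side. Consider three events:
\begin{itemize}
\item all eleven phases are within $\eta$ of $P$ in operator norm;
\item the windows contain at most $100$ cut ticks in total;
\item some window contains exactly one cut tick.
\end{itemize}
They fail with probabilities at most $22\eta$, $1/10$ and $(1-1/e)^{10}$, whose sum is less than $1/e$.

Let $B$ be an update of gain $n_1n_2/n$ on a cut edge. If the sides are constant with values $a$ and $b$, then $B$ moves the first mean to $a+n_2(b-a)/n=x_{av}$. Thus $PBP=J$. Multiplying $J$ on either side by $P$ or by an update leaves it unchanged. On the three events, the product with every phase replaced by $P$ is therefore $J$. As $\|B\|\le n$, the true product differs from $J$ by at most $n^{100}((1+\eta)^{11}-1)\le\eps$. Step 3 never increases the error.
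\end{proof}

The rest of the paper proves Theorem~\ref{all}. Put $\lambda=\lambda(G)\ge n^{-2}$ and $k=20$. If $n<k$, the vanilla algorithm suffices by (\ref{van}). Assume from now on that $n\ge k$.

\subsection{Computing with pairwise updates}

\begin{lemma}\label{parts}
The vertices can be partitioned into connected sets, called \emph{cores} and \emph{twigs}, with the following properties. A core has between $k$ and $3k$ vertices, one of which is its \emph{hub}. A twig has fewer than $k$ vertices and is attached by a designated edge to one hub. Designated edges of $G$ join the cores into a rooted tree of depth at most $D$.
\end{lemma}

\begin{proof}
Take a breadth-first spanning tree. While at least $k$ vertices remain, choose a deepest vertex with at least $k$ remaining descendants, itself included. Call it a hub and remove these descendants. The branches below this hub have fewer than $k$ vertices each. Add whole branches to the hub until the size lies in $[k,2k)$, and call the result a core.

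Call the unused branches, and the set left at the end if it is nonempty, \emph{pieces}. If a piece contains the parent of some hub, merge it into the core of one such hub. This applies in particular to the set left at the end. Each core absorbs at most one piece, since its hub has at most one parent. The remaining pieces are the twigs. They are pendant in the spanning tree, so deleting them and contracting the cores gives the required tree.
\end{proof}

Cores and twigs are called \emph{units}. An update of gain $1$ swaps two values, so we regard the values in a unit as labelled \emph{slots} that can be moved. Each unit has a \emph{head}: a marker at one of its vertices, carrying the arrangement of the slots and a program counter. In one \emph{step}, the head waits for a specified edge of the unit at its position to tick, makes an update there (possibly of gain $0$), and possibly crosses the edge. Rearranging the slots, or updating any two of them, takes $O(1)$ steps.

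Ten slots of each core are \emph{registers}, and the others are scratch space. Let $\mu_U$ be the mean of all slots of the core $U$.

\begin{lemma}\label{assign}
In $O(1)$ steps, a core can replace a register by any prescribed affine combination of its registers and $\mu_U$, leaving the other registers unchanged.
\end{lemma}

\begin{proof}
Given three slots holding $(a,b,c)$, apply gain $1/2$ to the first and third, gain $-1$ to the second and third, and gain $1/2$ to the first and second. The result is
\begin{equation}\label{copy}
(a,b,c)\longmapsto(b,\ b,\ c+a-b).
\end{equation}
So one slot can be copied onto another, at the cost of spoiling a scratch slot.

Working on copies, we can form $a+\beta(b-c)$. One update gives $c+\beta(b-c)$. Average this with $a$, and then apply gain $-1$ against a copy of $c$. Repetition gives every affine combination of registers.

To use $\mu_U$, copy a register onto all scratch slots but one, letting that one absorb the changes. Then $\mu_U$ is a known affine combination of that slot and the registers. Keep that slot intact during the rest of the computation.
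\end{proof}

In particular, a core can store $y+\phi$, where $y$ is a register and $\phi$ is a combination whose coefficients sum to zero. If a register and $\mu_U$ both equal $x_{av}$, the core can \emph{fill} itself with $x_{av}$. It copies that register onto all slots but one, and the last slot is then correct by conservation of the sum.

\paragraph{Periods.}
The \emph{live} slots are all slots of twigs and one fixed register of each core. Let $\I$ be the set of live slots. A \emph{pair} $(i,v)$ consists of a live slot and a vertex of the same unit. A unit has at most $k^2$ pairs.

A \emph{period} lasts for time $2$. At its start, each unit draws one of its pairs $(i,v)$, each with probability $k^{-2}$, and draws nothing with the remaining probability. During the first half, the head finishes any program left over and then runs a \emph{preparation}. The preparation may set temporary registers. It ends with the head at $v$, together with slot $i$ or, in a core, a temporary register standing in for $i$.

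This requires a known number $s\le K$ of steps, where $K$ is an absolute constant. It is completed in time with probability $q_s=\p[\mathrm{Poisson}(1)\ge s]$. If it is completed, the unit \emph{shows} the pair with probability $q_K/q_s$. During the second half, updates are made only on edges between different units whose two endpoints are showing. A core that has shown may then queue a program of $O(1)$ assignments.

An interrupted program is left over to the next period, and a preparation not yet begun is dropped. So at most one program is ever left over. By construction, \emph{each pair is shown with probability exactly $q=q_K/k^2$, independently of the past and of the other units.} Two given pairs at the ends of an edge between different units are both shown, and the edge ticks in the second half, with probability $\pi=q^2(1-1/e)$.

The \emph{state} consists of the twig slots, the means $\mu_U$, and the non-temporary registers, as they will be once pending programs finish. Interruptions do not affect it, and its evolution does not otherwise depend on the scratch slots.

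\paragraph{Reading and writing.}
Let $0<\delta\le1/n$. Suppose that the edges of a star, with Laplacian $L_*$, each make one update of gain $\delta$. In any order, the product is $I-\delta L_*+O(\delta^2n^2)$. We use this in two ways. An edge taking part is updated only at its first tick in the second half of the period.
\begin{itemize}
\item \emph{Reading.} A core shows a copy of a register $y$ and ends with $y'$. Then $(y'-y)/\delta$ is the sum of the differences $s-y$ over the values $s$ that it met. Those values are undisturbed.
\item \emph{Writing.} A core shows $y+\phi/\delta$, with $\phi$ as above. It thereby transfers $\phi$ to each slot that it meets. By keeping a copy of what it showed, it also learns the total transferred.
\end{itemize}
In every use, the updated edges form disjoint stars, no two writers are adjacent in a star, and the coefficients of $\phi$ are $n^{O(1)}$. These descriptions then hold up to an error of operator norm $\delta n^{O(1)}$ on the state. We call the operation with this error omitted \emph{ideal}. Recovering a first-order term by dividing by a small parameter is a familiar device from approximate bilinear algorithms \cite{Bini}.

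\begin{lemma}\label{perturb}
Let $(R_t,\tilde R_t)$, $1\le t\le T$, be independent pairs of random matrices with $\|\tilde R_t-R_t\|\le\zeta$. Suppose that $\E|R_t\cdots R_{s+1}x|^2\le B^2|x|^2$ for all $x$ and $0\le s\le t\le T$. Then
\[
\big(\E|(\tilde R_T\cdots\tilde R_1-R_T\cdots R_1)x|^2\big)^{1/2}\le B\big((1+\zeta B)^T-1\big)|x|.
\]
\end{lemma}

\begin{proof}
Expand in the differences $\tilde R_t-R_t$. By independence, a term containing $j$ differences has $L^2$ norm at most $\zeta^jB^{j+1}|x|$. Sum over $j\ge1$.
\end{proof}

Each algorithm below has $O(1)$ stages. A stage has a \emph{target}, a fixed linear map of norm $n^{O(1)}$, and the targets together send $X(0)$ to $x_{av}\one$. Call a stage \emph{accurate} if it is within $\eta$ of its target in operator norm with probability at least $1-\eta$. It suffices to make all stages accurate with $\eta=(\eps/n)^C$.

All heads finish programs of $O(1)$ steps within time $O(\log(n/\eta))$, except with probability $\eta/2$. So stages consisting of local assignments are accurate. We also end every stage with a pause of this length to clear pending programs.

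\subsection{The diameter bound}

Each core has a register $r$. A \emph{sweep} has three stages.
\begin{enumerate}
\item \emph{Copy down.} Initially only the root core is informed. In each period, cores show copies of $r$. An uninformed core with an informed parent reads from the parent when it can. It then sets its own $r$ to the parent's value and becomes informed.
\item \emph{Set the twigs.} Each core puts a temporary copy of $r$ at its hub. The hub and its twigs, $l$ vertices in all, run the vanilla algorithm. The core then replaces the value $y$ at the hub by $y+l(r-y)$, and they run the vanilla algorithm again.
\item \emph{Send up.} A non-root core $U$ whose children have all reported writes its surplus $|U|(\mu_U-r)$ to its parent, once, when it can. This is its report. The other cores show copies of $r$.
\end{enumerate}
In the last stage, the head is present at every report. It can therefore record, with one bit for each vertex of its core, whether all children attached there have reported.

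In any period, a given edge of the tree of cores can be used with probability $\pi$, independently of earlier periods. The length of stage 1 or 3 is thus at most the maximum of $n$ sums, each of at most $D$ independent geometric variables of mean $1/\pi$. By a Chernoff bound, $O(D+\log(n/\eta))$ periods suffice except with probability $\eta/2$.

The ideal periods of stage 1 only copy registers, and those of stage 3 only merge surpluses. All their partial products therefore have norm $n^{O(1)}$. Lemma~\ref{perturb}, applied to each realization, shows that both stages are accurate for $\delta=(\eta/n)^C$.

In stage 2, each twig vertex is joined to the hub by a path of length less than $k$, and each edge lies on at most $k$ of these paths. The hub with its twigs therefore has spectral gap at least $k^{-2}$. By (\ref{van}), time $O(\log(n/\eta))$ makes the stage accurate. Its target sets all twig slots to $r$: the first averaging makes all $l$ values equal to $y$, and the replacement makes their sum $lr$.

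After the target of a whole sweep, all registers $r$ agree, and all twig slots and non-root means equal $r$. By conservation, the surplus of the root is $n(x_{av}-r)$. The root can now assign $r\leftarrow x_{av}$. After a second sweep, every twig slot, core mean and register $r$ equals $x_{av}$, and the cores fill themselves. This proves the bound $O(D+\log(n/\eps))$.

\subsection{The square-root bound}

If $\lambda\ge1$, the first bound of Theorem~\ref{all} follows from (\ref{van}). Assume $\lambda<1$. We must achieve time $O(\lambda^{-1/2}\log(n/\eps))$.

We use a momentum iteration in the spirit of \cite{MGS,Even}. Two obstacles prevent a direct simulation of those algorithms. Only cores have spare memory, although they may contain a vanishing fraction of the vertices. Also, most edges are unavailable at any given time.

A \emph{block} is a core together with its twigs. We write $A$ for its set of live slots, $w_A=|A|$, and $w=|\I|$. Let $\xi\in\R^{\I}$ be the vector of live values, and let $\Pi$ be the orthogonal projection that averages over each block. Each core has a further register $u_A$. We view $u$ as a vector in $\R^\I$ that is constant on blocks, and put $p=\xi-u$.

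Let $0<\theta\le\kappa<1/2$ be parameters to be chosen. A \emph{round} consists of three periods.
\begin{enumerate}
\item \emph{Read.} A core that shows its hub reads, against a copy of $u_A$, the twig slots that it meets across the attaching edges. Put $\chi_i=1/\pi$ for a twig slot that is read. Put $\chi_i=1/q$ for the core's live slot if the hub is shown. Otherwise put $\chi_i=0$. The core stores $u_A+g_A$, where
\[
g_A=\frac1{w_A}\sum_{i\in A}\chi_ip_i .
\]
If the hub was not shown, a control bit records that $g_A=0$.
\item \emph{Gossip.} Units show live slots, and all edges with both ends showing run the vanilla algorithm. Let $M$ be the resulting matrix on $\R^\I$.
\item \emph{Write.} Define $\chi_i'$ as in the first period, and put $d_i=\chi_i'g_A$ for $i\in A$. A core that shows its hub writes to the twig slots that it meets, and adjusts its own live slot, so that $\xi_i$ increases by $(1-\theta)\kappa d_i$. It adds to $u_A$ the total of these amounts divided by $(1-\theta)w_A$.
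\end{enumerate}
Since $\E\chi_i=\E\chi_i'=1$ and the periods are independent, an ideal round is
\begin{equation}\label{round}
\xi^+=M\xi+(1-\theta)\kappa d,\qquad u^+=u+\kappa\Pi d,
\end{equation}
where $d$ is independent of $M$, $\E d=\Pi p$, and $|d|\le\pi^{-2}|p|$. Different rounds are independent.

The next lemma shows that gossip between the shown slots retains the spectral gap of $G$ up to a constant, whatever the degrees are. Put $\Lambda=I-\E M$ and $\En(\xi)=\xi^T\Lambda\xi$.

\begin{lemma}\label{gossip}
The matrix $\Lambda$ is symmetric, $0\preceq\Lambda\preceq I$, and its kernel consists of the constants. Let $Q$ be its pseudoinverse and $|b|_Q^2=b^TQb$. For all $\xi,b\in\R^\I$:
\begin{enumerate}
\item[(i)] $\|Q\|\le C/\lambda$;
\item[(ii)] $|(I-\Pi)b|_Q\le C|b|$;
\item[(iii)] $\E|\xi-M\xi|_Q^2\le C\En(\xi)$;
\item[(iv)] $\E|M\xi|^2\le|\xi|^2-\En(\xi)/2$.
\end{enumerate}
\end{lemma}

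\begin{proof}
Let $\omega=(\omega_U)$ record what each unit shows. Let $L_\omega$ be the Laplacian on $\I$ that joins slots shown at adjacent vertices. Then $\E[M\mid\omega]=e^{-L_\omega/2}$, so $\Lambda$ is symmetric, $0\preceq\Lambda\preceq I$ and $\Lambda\one=0$.

Form a graph $H$ whose vertices are the live slots and the pairs. Join $i$ to each pair $(i,v)$. Join $(i,v)$ to $(j,v')$ whenever $vv'$ is an edge of $G$ between different units. We claim that $\xi$ extends to a function $y$ on $H$ with
\begin{equation}\label{extend}
\sum_{ab\in E(H)}(y_a-y_b)^2\le C\En(\xi).
\end{equation}
Put $Y=(I+L_\omega)^{-1}\xi$. Since $s/(1+s)\le2(1-e^{-s/2})$ for $s\ge0$,
\begin{equation}\label{resolvent}
\E\big[|Y-\xi|^2+Y^TL_\omega Y\big]=\E\,\xi^TL_\omega(I+L_\omega)^{-1}\xi\le2\En(\xi).
\end{equation}
For a pair $\alpha=(i,v)$ and an adjacent pair $\alpha'$, define
\[
y_\alpha=\E[Y_i\mid\alpha],\qquad y_{\alpha\alpha'}=\E[Y_i\mid\alpha,\alpha'],\qquad V_\alpha=\E[(Y_i-\xi_i)^2\mid\alpha],
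\]
where we condition on the listed pairs being shown. Then $q\sum_\alpha V_\alpha\le\E|Y-\xi|^2$. Jensen's inequality gives
\[
(y_\alpha-\xi_i)^2\le V_\alpha,\qquad q^2\sum_{\{\alpha,\alpha'\}}(y_{\alpha\alpha'}-y_{\alpha'\alpha})^2\le\E\,Y^TL_\omega Y .
\]
Given $\alpha$, the choices of the other units are independent. The variables $\E[Y_i\mid\alpha,\omega_U]-y_\alpha$ are therefore the projections of $Y_i-\xi_i$ onto mutually orthogonal subspaces. Bessel's inequality gives
\[
q\sum_{\alpha'}(y_{\alpha\alpha'}-y_\alpha)^2\le V_\alpha .
\]
Now write $y_\alpha-y_{\alpha'}=(y_\alpha-y_{\alpha\alpha'})+(y_{\alpha\alpha'}-y_{\alpha'\alpha})+(y_{\alpha'\alpha}-y_{\alpha'})$. Summing squares and using (\ref{resolvent}) proves (\ref{extend}).

For (i), choose a live slot $i_U$ in each unit, and put $F(v)=y_{(i_U,v)}$ for $v\in U$. An edge of $G$ between units corresponds to an edge of $H$. An edge inside $U$ corresponds to a path of length two through $i_U$. Units have bounded size, so (\ref{extend}) gives $F^TL_GF\le C\En(\xi)$. Hence $|F-c\one|^2\le C\En(\xi)/\lambda$ for some constant $c$.

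The live slot of a core is adjacent in $H$ to its pair at the hub. A slot $i$ of a twig $U$, with attaching vertex $v$, is joined to $(i_U,v)$ by a walk of length three through that hub pair. These walks use each edge, and each vertex $v$, only $O(1)$ times. Thus $|\xi-c\one|^2\le C\En(\xi)/\lambda$. This proves (i) and identifies the kernel.

Next, suppose a flow $f$ on $H$ has divergence $b$ on $\I$ and zero divergence at all pairs. Summation by parts and (\ref{extend}) give $\langle b,\xi\rangle\le C|f|\sqrt{\En(\xi)}$ for all $\xi$. Taking $\xi=Qb$, we obtain
\begin{equation}\label{flow}
|b|_Q\le C|f| .
\end{equation}
For (ii), send $((I-\Pi)b)_i$ from each slot $i$ to the hub pair of its block. The paths have length at most two and are edge-disjoint. The amounts sum to zero in each block, so (\ref{flow}) applies.

For (iii), condition on $\omega$, and let $\xi(s)$, $0\le s\le1$, be the gossip trajectory. For an edge $e=ij$ of $L_\omega$, put $a_e(s)=(\xi_i(s^-)-\xi_j(s^-))/2$. The net amount crossing $e$ is $f_e=\int_0^1a_e\,dN_e$, where $N_e$ is its clock. Splitting $dN_e$ into $ds$ and its martingale part gives $\E f_e^2\le4\,\E\int_0^1a_e^2\,ds$. A tick of $e$ lowers $|\xi(s)|^2$ by $2a_e^2$, so
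\[
\E\sum_ef_e^2\le2\,\E\big(|\xi|^2-|M\xi|^2\big).
\]
Place $f_e$ on the edge of $H$ between the two shown pairs. Place $(\xi-M\xi)_i$ on the edge from $i$ to its shown pair, if there is one. This is a flow with divergence $\xi-M\xi$. Since
\[
|\xi-M\xi|^2+|\xi|^2-|M\xi|^2=2\langle\xi,\xi-M\xi\rangle,
\]
its expected squared norm, averaged also over $\omega$, is at most $4\En(\xi)$. Now use (\ref{flow}).

Finally, conditionally on $\omega$, Jensen's inequality gives
\[
\E\big(|\xi|^2-|M\xi|^2\big)=\tfrac12\int_0^1\E\,\xi(s)^TL_\omega\xi(s)\,ds
\ge\tfrac12\,\xi^T(I-e^{-L_\omega})\xi\ge\tfrac12\,\xi^T(I-e^{-L_\omega/2})\xi .
\]
Averaging over $\omega$ proves (iv).
\end{proof}

Put $\rho=\max\{1,\|Q\|\}=O(1/\lambda)$, $\theta=\kappa/\sqrt\rho$, and $z=\xi-(1-\theta)u$. By (\ref{round}),
\begin{equation}\label{z}
z^+-z=(M\xi-\xi)+(1-\theta)\kappa(I-\Pi)d .
\end{equation}
In particular, $c=\sum_iz_i/(\theta w)$ is invariant.

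\begin{lemma}\label{decay}
For a sufficiently small absolute constant $\kappa$, after $t$ ideal rounds,
\[
\E\big(|\xi_t-c\one|^2+|u_t-c\one|^2\big)\le C\rho\,(1-\kappa\theta/6)^t\big(|\xi_0-c\one|^2+|u_0-c\one|^2\big).
\]
\end{lemma}

\begin{proof}
Subtracting $c\one$ from $\xi$ and $u$, we may assume that $c=0$, so $z\perp\one$. We use an energy with a small cross term, a standard device for damped systems \cite{Vil}:
\[
\Phi_0=|u|^2+|\xi|^2+2\kappa|z|_Q^2,\qquad \Psi=u^TQz,\qquad \Phi=\Phi_0-\kappa\theta\Psi .
\]
Since $\kappa\theta|\Psi|\le\kappa^2|u|\,|z|_Q$, we have $\Phi_0/2\le\Phi\le3\Phi_0/2$. Write $\partial$ for the expected change in one round and $\En$ for $\En(\xi)$. The constants $C$ below do not depend on $\kappa$.

By (\ref{z}) and Lemma~\ref{gossip}(ii) and (iii),
\begin{equation}\label{dz}
\E(z^+-z)=-\Lambda\xi,\qquad \E|z^+-z|_Q^2\le C(\En+\kappa^2|p|^2).
\end{equation}
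We obtain
\begin{align*}
\partial|u|^2&\le2\kappa\langle u,p\rangle+C\kappa^2|p|^2,\\
\partial|\xi|^2&\le-\En/2+2(1-\theta)\kappa\langle\xi-\Lambda\xi,\Pi p\rangle+C\kappa^2|p|^2\\
&\le-\En/4+2(1-\theta)\kappa\langle u,p\rangle+2\kappa|p|^2+C\kappa^2|p|^2,\\
\partial|z|_Q^2&\le-2\langle z,\xi\rangle+C(\En+\kappa^2|p|^2).
\end{align*}
For $\partial|\xi|^2$ we used Lemma~\ref{gossip}(iv), the bound $|\Lambda\xi|^2\le\En$, and the identity $\langle\xi,\Pi p\rangle=\langle u,p\rangle+|\Pi p|^2$. Since $z=p+\theta u$ and $\xi=p+u$,
\[
\langle z,\xi\rangle=|p|^2+(1+\theta)\langle u,p\rangle+\theta|u|^2 .
\]
Adding the three estimates, and using $6|u||p|\le|u|^2+9|p|^2$, we get for small $\kappa$
\begin{align}
\partial\Phi_0&\le-(\tfrac14-C\kappa)\En-(2\kappa-C\kappa^2)|p|^2-6\kappa\theta\langle u,p\rangle-4\kappa\theta|u|^2\notag\\
&\le-\En/8-\kappa|p|^2-3\kappa\theta|u|^2.\label{phi0}
\end{align}

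For the cross term,
\[
\partial\Psi=\kappa(\Pi p)^TQz-u^TQ\Lambda\xi+\kappa\,\E(\Pi d)^TQ(z^+-z).
\]
We have $\Pi p=z-\theta u-(I-\Pi)p$ and $\theta^2\rho=\kappa^2$. So Lemma~\ref{gossip}(ii) gives
\[
(\Pi p)^TQz\ge\tfrac12|z|_Q^2-\kappa^2|u|^2-C|p|^2 .
\]
As $Q\Lambda$ is an orthogonal projection, $|u^TQ\Lambda\xi|\le|u||\xi|\le\frac32|u|^2+\frac12|p|^2$. By (\ref{dz}), the last term of $\partial\Psi$ has absolute value at most $C\sqrt\rho\,(\En+|p|^2)$. Hence
\[
\partial\Psi\ge\tfrac\kappa2|z|_Q^2-2|u|^2-C\sqrt\rho\,(\En+|p|^2).
\]
Combine this with (\ref{phi0}), noting that $\kappa\theta\sqrt\rho=\kappa^2$. For small $\kappa$,
\[
\partial\Phi\le-\tfrac\kappa2|p|^2-\kappa\theta|u|^2-\tfrac{\kappa^2\theta}2|z|_Q^2\le-\tfrac{\kappa\theta}4\Phi_0\le-\tfrac{\kappa\theta}6\Phi .
\]
The lemma follows because $|\xi|^2+|u|^2\le\Phi_0\le C\rho(|\xi|^2+|u|^2)$.
\end{proof}

Lemma~\ref{decay} makes the live slots agree. It remains to make their common value $x_{av}$, and to recover the mass that the cores have absorbed.

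Let $n_A$ be the number of vertices in a block and $S_A$ the sum of all its values. This sum changes only in gossip periods. By (\ref{z}), $\sum_{i\in A}z_i$ changes in an ideal round by exactly the same amount. Thus $S_A-\sum_{i\in A}z_i$ is invariant.

A \emph{run} is a stage of $O(\sqrt\rho\log(n/\eta))$ rounds. Its target is
\begin{equation}\label{target}
\xi\leftarrow c\one,\qquad u\leftarrow c\one,\qquad S_A\leftarrow S_A-\sum_{i\in A}z_i+\theta w_Ac,
\end{equation}
with the registers $r$ untouched. By Lemma~\ref{decay} and the invariance just noted, the ideal products converge to this target in mean square at rate $\Omega(\theta)$. Since $\rho=O(n^2)$, they also satisfy the hypothesis of Lemma~\ref{perturb} with $B=n^{O(1)}$. Take $\delta=(\eta/n)^C$, sum the mean square errors over a basis, and apply Markov's inequality. This shows that a run is accurate.

The algorithm makes three runs, which we follow through their targets. The first starts from whatever the registers hold, and makes all live slots equal. Each core copies this common value to $r$.

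Suppose now that all live slots hold a common value $a$ and that all registers $r$ agree. The core $U$ of block $A$ can then use $S_A=|U|\mu_U+(w_A-1)a$ in its assignments. It chooses $u_A$ so that
\begin{equation}\label{load}
\sum_{i\in A}z_i=w_A\big(a-(1-\theta)u_A\big)=\theta w_Ar+S_A-n_Ar .
\end{equation}
This $u_A$ is an affine combination of $a$, $r$ and $\mu_U$, so Lemma~\ref{assign} applies. Summing (\ref{load}) over the blocks and using (\ref{target}), we find that the next run ends with
\begin{equation}\label{end}
\theta w(c-r)=n(x_{av}-r),\qquad S_A=n_Ar+\theta w_A(c-r).
\end{equation}

Make the second run in this way. By (\ref{end}), each core can then assign
\[
r\leftarrow r+\frac{\theta w}{n}(c-r)=x_{av}.
\]
Apply (\ref{load}) again and make the third run. Now (\ref{end}) gives $c=x_{av}$ and $S_A=n_Ax_{av}$. Every twig slot and every core mean therefore equals $x_{av}$, and the cores fill themselves.

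The total time is $O(\lambda^{-1/2}\log(n/\eps))$. Together with (\ref{van}) and the diameter bound, this proves Theorem~\ref{all}, and hence Theorem~\ref{cut}.\hfill$\Box$

\end{document}
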